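\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\KL}{\operatorname{D}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\w}{\bm{w}}
\allowdisplaybreaks

\title{How Far Active Inference Extends LQG Control:\\ Sub-Gaussian Noise and Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active inference (ActInf) turns a control cost into a goal prior with weight $\lambda$ and applies the mode of the posterior over the current control. For linear systems with Gaussian noise and quadratic cost, this controller is known to approach the optimal one as $\lambda\to0$. For linear systems with observed state and quadratic control cost, we determine how far either hypothesis can be relaxed while the other is kept. With a quadratic state cost, the actions converge to those of the linear quadratic (LQ) controller under every zero-mean noise law of finite variance. However, the long-run cost converges on all plants that the LQ controller stabilizes if and only if the noise is sub-Gaussian. One fixed scalar plant has infinite average cost under every other such law, for every $\lambda>0$ and every horizon. Laplace or Student noise makes every exponentially unstable plant diverge almost surely. With Gaussian noise, invertible system matrices and a convex state cost of polynomial growth, the actions converge to the optimal ones at horizon two, or at two consecutive horizons, if and only if the state cost is quadratic.
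\end{abstract}
\textbf{Index terms} --- \emph{Active Inference, Stochastic Optimal Control, Stability, Sub-Gaussian Noise}

\section{Introduction}

A control problem can be posed as an inference problem by treating the exponentiated negative cost as a factor in a probabilistic model \cite{toussaint,kappen,levine}. In active inference (ActInf) this factor is called a goal prior. Van de Laar, \"Oz\c{c}elikkale and Wymeersch \cite{laar} studied the controller that uses the goal prior $\exp(-\lambda\cdot\text{cost})$, minimizes the free energy exactly, and applies the mode of the marginal posterior over the current control. They proved that it approaches the linear quadratic Gaussian (LQG) controller as $\lambda\to0^+$. They also proposed abstract sufficient conditions for agreement with optimal control, and left open which classes of problems meet them.

For $\lambda>0$, controllers of this kind are known to be optimistic, because conditioning on low cost also shifts the belief about future noise \cite{levine}. In the Gaussian case this gives the attenuated gains of risk-seeking exponential-cost control \cite{jacobson,whittle,watson}. Ito and Kashima \cite{ito} extend the risk-seeking interpretation to general models, and L\'azaro-Gredilla et al.\ \cite{lazaro} show that marginal inference and planning solve different variational problems. For ActInf schemes based on expected free energy, there are instances on which Bellman optimality fails \cite{dacosta} or regret is linear \cite{kandemir}. For path integral control of an unstable linear plant, stability depends on the size of the exploration covariance \cite{honda}.

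These results leave room for the view that optimism can be removed by tuning $\lambda$. Heavy tails also appear harmless. They make the risk-averse exponential criterion infinite, so that other measures of risk are needed \cite{tsiamis}, but the risk-seeking criterion is always finite. To our knowledge, neither the noise laws nor the costs for which tuning succeeds have been identified.

In this paper we address both questions for linear systems with observed state and quadratic control cost. Our contributions are the following:
\begin{enumerate}
\item For quadratic costs, we extend the LQG limit to all sub-Gaussian noise laws. The error in the cost is $O(\lambda)$, uniformly in time, whenever the limiting controller is stabilizing;
\item We show that this class of laws cannot be enlarged. A single scalar plant has infinite average cost under every other zero-mean law of finite variance, whatever the weight and the horizon;
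\item For Gaussian noise and invertible system matrices, we show that quadratics are the only convex state costs of polynomial growth for which the limit is optimal at horizon two, or at two consecutive horizons.
\end{enumerate}

Sec.~\ref{sec:model} and Sec.~\ref{sec:actinf} define the system and the two controllers. Sec.~\ref{sec:noise} varies the noise and Sec.~\ref{sec:cost} varies the cost. Sec.~\ref{sec:example} gives an example, and Sec.~\ref{sec:conclusions} concludes. The longer proofs are in the Appendix.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\Ball(y)$ for the closed unit ball centered at $y$, $\rho(A)$ for the spectral radius, and $\KL[\cdot\|\cdot]$ for the Kullback--Leibler divergence. A law is \emph{sub-Gaussian} if $\E e^{\delta|w|^2}<\infty$ for some $\delta>0$. A function is \emph{quadratic} if it is a polynomial of degree at most two. Positive constants $c,C$ may change from line to line. They may depend on the problem data, including the horizon and the initial state, but not on $\lambda$, the time or the current state.

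\section{System Model}\label{sec:model}

\subsection{Dynamical System Model}
The state $x_t\in\R^n$ is observed exactly and evolves from a given $x_0$ according to
\begin{align}
x_{t+1}=Ax_t+Bu_t+w_t. \label{eq:system}
\end{align}
The $w_t$ are independent with common law $\mu$. Throughout, $\mu$ has zero mean and finite variance, and both controllers know $A$, $B$ and $\mu$.

\subsection{Control Objective}
The stage cost is $\ell(x,u)=g(x)+\frac12u^\top Ru$, where $R\succ0$ and $g\geq0$ is convex with at most polynomial growth. In every result, $g$ is quadratic or $\mu$ is Gaussian, so finite-horizon costs are finite. Define
\begin{align*}
(\sP f)(z)=\E f(z+w_0),\qquad (\sM f)(y)=\min_u\left\{\tfrac12u^\top Ru+f(y+Bu)\right\}.
\end{align*}
Dynamic programming over $T\ge1$ steps, with terminal cost $g$, gives the optimal action
\begin{gather}
u^*(x)=\arg\min_u\left\{\tfrac12u^\top Ru+W_T(Ax+Bu)\right\},\notag\\
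W_1=\sP g,\qquad W_{k+1}=\sP\left[g+(\sM W_k)\circ A\right]. \label{eq:dp}
\end{gather}
The horizon slides, so $u_t=u^*(x_t)$ at every $t$. The benchmark in \cite{laar} optimizes over open-loop control sequences. It gives the same action when $g$ is quadratic, when there is no noise, or when $T=1$.

For $g(x)=\frac12x^\top Qx$ with $Q\succeq0$, we have $u^*(x)=-Kx$. The Riccati gain $K$ does not depend on $\mu$, and we call this the LQ controller.

\section{Active Inference}\label{sec:actinf}

\subsection{Generative Model and Goal Prior}
Following \cite{laar}, we multiply the model \eqref{eq:system} by the goal prior
\begin{align*}
\tilde p\propto\exp\Big(-\lambda\sum_{k=t}^{t+T-1}\ell(x_k,u_k)-\lambda g(x_{t+T})\Big),\qquad\lambda>0.
\end{align*}
The free energy is the divergence from a belief $q$ to this product, so its minimizer $q^*$ is the normalized product. Given $x_t=x$, the marginal over the current control is
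\begin{gather}
q^*(u)\propto\exp\left(-\lambda\left[\tfrac12u^\top Ru+W^\lambda_T(Ax+Bu)\right]\right), \label{eq:marginal}\\
W_T^\lambda(z)=-\frac1\lambda\log\E\exp\Big(-\lambda\sum_{k=1}^Tg(\xi_k)\Big). \label{eq:soft}
\end{gather}
Here the predicted states are
\begin{align}
\xi_1=z+w_0,\qquad \xi_{k+1}=A\xi_k+Bv_k+w_k, \label{eq:predicted}
\end{align}
and the future controls $v_k\sim\mathcal N(0,(\lambda R)^{-1})$ are independent of each other and of the noise.

\subsection{Control}
The ActInf action $u^\lambda(x)$ is a mode of \eqref{eq:marginal}. Ties may be broken by any measurable rule. The long-run cost of the closed loop $u_t=u^\lambda(x_t)$ is
\begin{align*}
\mathcal J(\lambda)=\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\E\,\ell(x_t,u_t).
\end{align*}
We write $\mathcal J^*$ for the same quantity under $u_t=u^*(x_t)$.

\section{Relaxing the Gaussian Noise}\label{sec:noise}

In this section $g(x)=\frac12x^\top Qx$, and $B$ may have any shape and rank.

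\subsection{Rewriting $W_T^\lambda$}
For $\w=(w_0,\dots,w_{T-1})$, let
\begin{align*}
J(z,\w)&=\min_{v_1,\dots,v_{T-1}}\Big\{\frac12\sum_{k=1}^T\xi_k^\top Q\xi_k+\frac12\sum_{k=1}^{T-1}v_k^\top Rv_k\Big\}\\
&=\tfrac12z^\top\Pi z+z^\top\Gamma\w+J(0,\w).
\end{align*}
This nonnegative quadratic form is the cost of \eqref{eq:predicted} when the noise is known in advance. The matrix $\Pi$ is the Riccati matrix, so $K=(R+B^\top\Pi B)^{-1}B^\top\Pi A$. The integral over the $v_k$ in \eqref{eq:soft} is Gaussian. Hence, up to an additive constant, $W_T^\lambda$ equals the smooth function
\begin{align}
\phi(z)=-\frac1\lambda\log\E\,e^{-\lambda J(z,\w)},\qquad 0\le\phi(z)\le\E J(z,\w), \label{eq:phi}
\end{align}
where the upper bound is Jensen's inequality.

\begin{lem}\label{lem:basic}
Let $u=u^\lambda(x)$ and $z=Ax+Bu$. Let $\nu$ be the law with density proportional to $e^{-\lambda J(z,\w)}$ with respect to $\mu^{\otimes T}$. Then
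\begin{enumerate}
\item[(a)] $\frac12u^\top Ru+\phi(z)\le\phi(Ax)$, and $|u|+|z|\le C(1+|x|)$;
\item[(b)] $|u|^2\le C-C\lambda^{-1}\log\mu(\Ball(-Ax))$;
\item[(c)] $|u+Kx|\le C|\E_\nu\w|$, and $\KL[\nu\|\mu^{\otimes T}]\le\lambda\left(\E J(z,\w)-\E_\nu J(z,\w)\right)$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), compare the mode with $u=0$ and use \eqref{eq:phi}.

For (b), note that $J$ depends on $z$ and $w_0$ only through $z+w_0$. On the event $w_0\in\Ball(-Ax)$, Jensen's inequality therefore gives $\E[e^{-\lambda J(Ax,\w)}\mid w_0]\ge e^{-\lambda C}$. This bounds $\phi(Ax)$, and (a) applies.

For (c), the mode satisfies $Ru+B^\top\nabla\phi(z)=0$ with $\nabla\phi(z)=\Pi z+\Gamma\E_\nu\w$. Thus $(R+B^\top\Pi B)(u+Kx)=-B^\top\Gamma\E_\nu\w$. Finally, $\KL[\nu\|\mu^{\otimes T}]=\lambda(\phi(z)-\E_\nu J(z,\w))$, and \eqref{eq:phi} applies.
\end{proof}

Part (b) explains the failures below. A correction of size $|x|$ costs about $\lambda|x|^2$ in log-probability. If a disturbance that cancels $Ax$ costs less, the agent expects that disturbance and hardly acts. The same mechanism underlies Bayesian outlier rejection, in which a heavy-tailed factor yields to a light-tailed one \cite{dawid,ohagan}.

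\subsection{Sub-Gaussian Noise Is Sufficient}

\begin{thm}\label{thm:sufficient}
Let $g(x)=\frac12x^\top Qx$.
\begin{enumerate}
\item[(i)] For every $\mu$ and $x$, $u^\lambda(x)\to-Kx$ as $\lambda\to0^+$.
\item[(ii)] If $\mu$ is sub-Gaussian, then $|u^\lambda(x)+Kx|\le C\lambda(1+|x|)$ for all $x$ and $\lambda$. If also $\rho(A-BK)<1$, then for small $\lambda$ the expected stage costs of the two closed loops differ by at most $C\lambda$ at all times. In particular, $|\mathcal J(\lambda)-\mathcal J^*|\le C\lambda$.
\item[(iii)] If $\mu$ is not sub-Gaussian and $A$ is invertible, then for every $\lambda>0$ we have $\liminf_{|x|\to\infty}|u^\lambda(x)|/|x|=0$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:sufficient}.
\end{proof}

The order $\lambda$ in the bound on the actions is attained. For $n=T=B=R=1$ and $\mu=\mathcal N(0,\sigma^2)$, the ActInf gain is $AQ/(1+Q+\lambda Q\sigma^2)$.

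\subsection{Uniformly Heavy Tails}
By Theorem~\ref{thm:sufficient}(i), the limit of the actions does not depend on the noise. The next result shows that this limit need not describe the closed loop at any positive weight.

\begin{thm}\label{thm:heavy}
Let $g(x)=\frac12x^\top Qx$ and $\rho(A)>1$, and suppose that
\begin{align}
\log\mu(\Ball(y))=o(|y|^2)\quad\text{as }|y|\to\infty. \label{eq:heavy}
\end{align}
Then, for every $\lambda>0$, $T$ and $x_0$, the ActInf closed loop satisfies $|x_t|\to\infty$ almost surely and $\liminf_{t\to\infty}(\E|x_t|^2)^{1/(2t)}\ge\rho(A)$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:heavy}.
\end{proof}

Condition \eqref{eq:heavy} holds for Laplace, logistic and Student noise. It also holds for a Gaussian law contaminated by any positive fraction of these. For a standard family of tails, we can give the order of the time at which the mean square starts to grow.

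\begin{cor}\label{cor:lifetime}
Let $g(x)=\frac12x^\top Qx$ and $\rho(A-BK)<1<\rho(A)$. Let $\mu$ have density proportional to $e^{-|w|^\alpha}$ with $1\le\alpha<2$, and put $\tau_\lambda=\lambda^{-\alpha/(2-\alpha)}$. Then, for all small $\lambda$ and all $t\ge1$,
\begin{align*}
e^{ct-C\tau_\lambda}\le\E|x_t|^2\le C+e^{Ct-c\tau_\lambda}.
\end{align*}
\end{cor}
\begin{proof}
See Appendix~\ref{app:heavy}.
\end{proof}

Under Laplace noise ($\alpha=1$), the mean square thus stays bounded for $\Theta(1/\lambda)$ steps and then grows exponentially.

\subsection{Sub-Gaussian Noise Is Necessary}
Many laws are covered by neither Theorem~\ref{thm:sufficient}(ii) nor Theorem~\ref{thm:heavy}. A law may be heavy on one side only, or only at a sparse sequence of scales. The agent may then control properly at most large states, and the state need not run away. One plant nevertheless detects all of these laws.

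\begin{thm}\label{thm:plant}
There is an absolute constant $\eta_0>0$ with the following property. Let $n=1$, $0<\eta\le\eta_0$, and
\begin{align*}
A=-(1+\eta),\qquad B=R=1,\qquad g(x)=\tfrac12\eta^2x^2.
\end{align*}
The LQ controller is stabilizing for all sufficiently large $T$. If $\mu$ is not sub-Gaussian, then for every $\lambda>0$, $T$ and $x_0$ the ActInf closed loop satisfies
\begin{align*}
\frac1N\sum_{t=0}^{N-1}x_t^2\to\infty\quad\text{almost surely},
\end{align*}
and hence $\mathcal J(\lambda)=\infty$. For symmetric $\mu$, the same holds with $A=1+\eta$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:plant}.
\end{proof}

The proof shows that rare disturbances carry the state to a region where the agent waits for further disturbances to bring it back. The waiting time is at least of the order of the reciprocal of the probability of getting there. Infinitely many scales contribute, so the mean return time is infinite.

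\begin{cor}\label{cor:iff}
For a zero-mean law $\mu$ on $\R^n$ with finite variance, the following are equivalent:
\begin{enumerate}
\item[(a)] $\mu$ is sub-Gaussian;
\item[(b)] for every $(A,B,Q,R,T)$ with $\rho(A-BK)<1$, $\mathcal J(\lambda)\to\mathcal J^*$ as $\lambda\to0^+$;
\item[(c)] for every such $(A,B,Q,R,T)$, $\mathcal J(\lambda)<\infty$ for at least one $\lambda>0$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem~\ref{thm:sufficient} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) holds because $\mathcal J^*<\infty$. If (a) fails, some coordinate of the noise is not sub-Gaussian. Place the plant of Theorem~\ref{thm:plant} on that coordinate, with $T$ large. Let $B$ and $R$ be the identity and let all other entries of $A$ and $Q$ be zero. Then $J$ involves only that coordinate, so (c) fails.
\end{proof}

\section{Relaxing the Quadratic Cost}\label{sec:cost}

In this section the noise is Gaussian and $A$ and $B$ are invertible. The derivation of the LQG limit in \cite{laar} also uses an invertible $B$.

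\subsection{Vanishing Weight}
We say that horizon $T$ is \emph{recovered} if, at that horizon, $u^\lambda(x)\to u^*(x)$ for every $x$ as $\lambda\to0^+$.

\begin{thm}\label{thm:cost}
Let $A,B$ be invertible, let $\mu=\mathcal N(0,\Sigma)$ with $\Sigma\succeq0$, and let $g\ge0$ be convex with polynomial growth. If a horizon $T\ge2$ is recovered, then $W_{T-1}$ is quadratic. Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] horizon $2$ is recovered;
\item[(b)] two consecutive horizons are recovered;
\item[(c)] every horizon is recovered;
\item[(d)] $g$ is quadratic.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

The reason is that $\lambda$ has two roles. A small weight removes the optimism about the noise, but it also spreads the prior over future controls across distances of order $\lambda^{-1/2}$. The cost beyond the next state is then averaged so broadly that its third derivatives are $O(\sqrt\lambda)$. In the limit, the agent sees only a quadratic beyond its next state.

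\subsection{Other Goal Priors}
One might try to repair this with a different goal prior. Consider the product of $\exp(-\frac12u_t^\top\tilde Ru_t)$, for some $\tilde R\succ0$, and any nonnegative measurable function of the later states and controls. Integrating the second factor against the model, over all of these variables except $x_{t+1}$, leaves a backward message $\psi(x_{t+1})$. We call the goal prior \emph{admissible} if $\psi$ is bounded and not almost everywhere zero.

\begin{thm}\label{thm:prior}
In the setting of Theorem~\ref{thm:cost}, let $\Sigma\succ0$. Suppose that, for some admissible goal prior, the horizon-$T$ action $u^*(x)$ is a mode of the posterior over $u_t$ for every $x$. Then $W_T$ is quadratic, so $u^*$ is affine. If such goal priors exist for $T=1$, or for two consecutive horizons, then $g$ is quadratic.
\end{thm}
\begin{proof}
See Appendix~\ref{app:prior}.
\end{proof}

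\section{An Example}\label{sec:example}

\subsection{Scenario}
The discrepancy in Theorem~\ref{thm:cost} can be large enough to destroy stability. Let $n=1$, $A=2$, $B=R=1$, $\Sigma=0$ and $T\ge2$. For any threshold $L>0$, take the Huber cost
\begin{align*}
g(x)=\begin{cases}x^2/4,&|x|\le L,\\ L|x|/2-L^2/4,&|x|>L.\end{cases}
\end{align*}

\subsection{Discussion}
First consider optimal control. For the cost $x^2/4$, the Riccati recursion is $p_0=\frac12$, $p_{k+1}=\frac12+4p_k/(1+p_k)$, so $p_k\ge\frac{11}6$ for $k\ge1$. The LQ plan multiplies the state by $2/(1+p_k)$. This factor is at most $\frac{12}{17}$ in each of the first $T-1$ steps and equals $\frac43$ in the last. From $|x_t|\le L$, all planned states therefore lie in $(-L,L)$. The plan is then locally optimal for the Huber cost, and by convexity globally optimal. Thus
\begin{align*}
|x_{t+1}|\le\tfrac{12}{17}|x_t|\quad\text{under optimal control, whenever }|x_0|\le L.
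\end{align*}

For ActInf, write $W_T^\lambda(z)=g(z)+U(2z)$, with $U$ as in Appendix~\ref{app:cost}. The function $U$ is even and convex. It satisfies $|U'|\le2^TL$ because $g$ is $L/2$-Lipschitz, and $|U'''|\le C\sqrt\lambda$ by \eqref{eq:third}. Landau's inequality $\sup|U''|^2\le4\sup|U'|\sup|U'''|$ gives $U''\le\frac1{16}$ for all small $\lambda$. Then $|(W_T^\lambda)'(z)|\le\frac34|z|$. The next state solves $z+(W_T^\lambda)'(z)=2x_t$, so
\begin{align*}
|x_{t+1}|\ge\tfrac87|x_t|\quad\text{under ActInf, for all }\lambda\le\lambda_0(L,T).
\end{align*}
ActInf diverges from every $0<|x_0|\le L$, although the cost differs from a quadratic only at states that the optimal plan never visits.

This example is deterministic with a known state. It shows that the agreement with optimal control stated for that case in \cite[Theorem~1 and Corollary~1]{laar} needs a further hypothesis when the action is the mode of the marginal \eqref{eq:marginal}. The agreement does hold for quadratic costs, and for the joint mode over the whole control sequence.

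\section{Conclusions}\label{sec:conclusions}
For linear systems with observed state, the two hypotheses behind the LQG limit of ActInf behave differently. With quadratic costs, Gaussian noise can be replaced by sub-Gaussian noise, and by no larger class if the long-run cost is to be recovered on all plants that the LQ controller stabilizes. With Gaussian noise and invertible system matrices, no non-quadratic convex state cost of polynomial growth is recovered at two consecutive horizons.

Some finer questions remain. For a law that is neither sub-Gaussian nor of the type \eqref{eq:heavy}, we have not determined the full set of plants that fail. For a single horizon $T\ge3$, we have shown only that $W_{T-1}$ must be quadratic. Noisy observations are not treated.

\section*{Appendix}
\appendix

We use the following standard fact \cite[Secs.~2.5--2.6]{vershynin}. There is an absolute constant $C_0$ such that, if $\Pr(|X|\ge r)\le2e^{-r^2/\sigma^2}$ for all $r\ge0$, then
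\begin{align}
\log\E e^{\theta(X-\E X)}\le C_0\sigma^2\theta^2\quad\text{for all }\theta\in\R. \label{eq:mgf}
\end{align}
Every sub-Gaussian variable satisfies such a tail bound for some $\sigma$.

\section{Proof of Theorem~\ref{thm:sufficient}}\label{app:sufficient}

\emph{(i)} As $\lambda\downarrow0$, $\phi(z)$ increases to $\E J(z,\w)=J(z,0)+\text{const}$. The convergence is locally uniform by Dini's theorem. The actions are bounded by Lemma~\ref{lem:basic}(a). Every limit point therefore minimizes $\frac12u^\top Ru+J(Ax+Bu,0)$, whose unique minimizer is $u^*(x)$. This argument applies unchanged to any nonnegative quadratic $g$, including one with linear and constant terms.

\emph{(ii)} Put $\Delta=\KL[\nu\|\mu^{\otimes T}]<\infty$. The Gibbs variational principle gives
\begin{align}
\theta\,\E_\nu f\le\Delta+\log\E e^{\theta f},\qquad\theta>0. \label{eq:gibbs}
\end{align}
If $\log\E e^{\theta f}\le C\theta^2$ for all $\theta>0$, then optimizing over $\theta$ yields $\E_\nu f\le2\sqrt{C\Delta}$, as in \cite{bobkov}. By \eqref{eq:mgf}, this applies to each coordinate of $\pm\w$. It also applies to $f=\E X-X$ with $X=J(0,\w)\ge0$, because $\E X^2<\infty$ and
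\begin{align}
\log\E e^{-\theta X}\le-\theta\,\E X+\tfrac12\theta^2\E X^2. \label{eq:lower}
\end{align}
Inequality \eqref{eq:lower} follows from $e^{-s}\le1-s+s^2/2$ for $s\ge0$. Lemma~\ref{lem:basic}(c) now gives
\begin{align*}
\Delta\le\lambda\left(-z^\top\Gamma\E_\nu\w+\E X-\E_\nu X\right)\le C\lambda(1+|z|)\sqrt\Delta.
\end{align*}
Hence $|u+Kx|\le C\sqrt\Delta\le C\lambda(1+|x|)$.

If $\rho(A-BK)<1$, choose a norm in which $\beta=\|A-BK\|<1$. Then
\[
\|x_{t+1}\|\le(\beta+C\lambda)\|x_t\|+C\lambda+\|w_t\|,
\]
so $\sup_t\E|x_t|^2\le C$ for small $\lambda$. Let $x_t^*$ be the LQ trajectory driven by the same noise. It satisfies
\[
\|x_{t+1}-x^*_{t+1}\|\le\beta\|x_t-x_t^*\|+C\lambda(1+|x_t|).
\]
The states, and therefore the controls, differ by at most $C\lambda$ in $L^2$ at all times. The bound on the costs follows from the Cauchy--Schwarz inequality.

\emph{(iii)} If $\mu(\Ball(y))\le e^{-\delta|y|^2}$ held for some $\delta>0$ and all large $|y|$, a covering by unit balls would show that $\mu$ is sub-Gaussian. So there are points with $|y_j|\to\infty$ and $\log\mu(\Ball(y_j))=o(|y_j|^2)$. Apply Lemma~\ref{lem:basic}(b) at $x=-A^{-1}y_j$.

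\section{Proofs of Theorem~\ref{thm:heavy} and Corollary~\ref{cor:lifetime}}\label{app:heavy}

\subsection*{Divergence}
Split $\R^n=E_+\oplus E_-$ into invariant subspaces, where $E_+$ belongs to the eigenvalues of modulus $\rho(A)$ and $E_-$ to the others. Take any $\gamma\in(1,\rho(A))$ that exceeds the moduli of the other eigenvalues. There are $\epsilon>0$ and norms on $E_\pm$ such that
\begin{align*}
\|Ax_+\|\ge(\gamma+2\epsilon)\|x_+\|,\qquad\|Ax_-\|\le(\gamma-2\epsilon)\|x_-\|.
\end{align*}
Put $\|x\|=\max(\|x_+\|,\|x_-\|)$. By Lemma~\ref{lem:basic}(b) and \eqref{eq:heavy}, $u^\lambda(x)=o(|x|)$. We can therefore choose $M$ so large that
\begin{align}
\|Bu^\lambda(x)\|\le\epsilon\|x\|\ \text{ for }\|x\|\ge M,\qquad\sum_{t\ge0}\Pr(\|w_0\|>\epsilon M\gamma^t)\le\tfrac12. \label{eq:M}
\end{align}

Let $\mathcal C=\{x:\|x_+\|\ge\max(\|x_-\|,M)\}$. If $x\in\mathcal C$ and $\|w\|\le\epsilon\|x\|$, then the next state $x'$ satisfies $\|x'_+\|\ge\gamma\|x\|\ge\|x'_-\|$, so $x'\in\mathcal C$. From any point of $\mathcal C$, with probability at least $\frac12$, the norm after $t$ steps is thus at least $M\gamma^t$ for all $t$.

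Fix $r$. For $|x|\le r$, Lemma~\ref{lem:basic}(a) gives $|Ax+Bu^\lambda(x)|\le C(1+r)$. Choose $y\in E_+$ with $\|y\|\ge M+C'(1+r)$ and $\mu(\Ball(y))>0$, where $C'$ is a large constant. A disturbance in $\Ball(y)$ moves every such $x$ into $\mathcal C$. Taking $r=|x_0|$, we obtain
\begin{align}
\E\|x_t\|^2\ge\tfrac12\,\mu(\Ball(y))\,M^2\gamma^{2(t-1)},\qquad t\ge1. \label{eq:growth}
\end{align}
Letting $\gamma\uparrow\rho(A)$ proves the bound on the growth rate.

For any $r$, the conditional probability of the event $\{|x_t|\to\infty\}$ is at least $\frac12\mu(\Ball(y))$ at each visit to $\{|x|\le r\}$. By L\'evy's zero--one law, infinitely many visits would almost surely imply that event, which is incompatible with them. So every ball is almost surely visited only finitely often.

\subsection*{Time of Failure}
Let $\lambda\le1$ and let $\mu$ be as in Corollary~\ref{cor:lifetime}. Lemma~\ref{lem:basic}(b) gives $|u^\lambda(x)|^2\le C(1+|x|^\alpha)/\lambda$. Hence \eqref{eq:M} holds with $M=C\lambda^{-1/(2-\alpha)}$, and $y$ can be chosen with $\mu(\Ball(y))\ge e^{-C\tau_\lambda}$. The lower bound follows from \eqref{eq:growth}.

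For the upper bound, Lemma~\ref{lem:basic} gives $\Delta\le C\lambda(1+|x|^2)$. Apply \eqref{eq:gibbs} with $\theta=\frac12$ and $f=\sum_k|w_k|^\alpha$. Since $\alpha\ge1$, Jensen's inequality gives $|\E_\nu\w|^\alpha\le C(1+\lambda|x|^2)$. Therefore
\begin{align*}
|u^\lambda(x)+Kx|\le C+C|x|\left(\lambda|x|^{2-\alpha}\right)^{1/\alpha}.
\end{align*}
Use the norm of Appendix~\ref{app:sufficient}. Put $\beta'=(1+\beta)/2$ and $M'=c_1\lambda^{-1/(2-\alpha)}$, with $c_1$ a small constant. Then
\begin{align*}
\|x_s\|\le M'\quad\Longrightarrow\quad\|x_{s+1}\|\le\beta'\|x_s\|+C+\|w_s\|.
\end{align*}
Consider the event that $\|w_s\|\le(1-\beta')M'/2$ for all $s<t$. For small $\lambda$, induction shows that on this event $\|x_s\|\le M'$ for all $s\le t$. The recursion then applies at every step, so the event contributes at most $C$ to $\E|x_t|^2$. Its complement has probability at most $Cte^{-c\tau_\lambda}$, and $\E|x_t|^4\le e^{Ct}$ by Lemma~\ref{lem:basic}(a). The Cauchy--Schwarz inequality completes the proof.

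\section{Proof of Theorem~\ref{thm:plant}}\label{app:plant}

The Riccati recursion is $p_0=\eta^2$, $p_{k+1}=\eta^2+A^2p_k/(1+p_k)$, and $\Pi=p_{T-1}$. For $\eta\le\frac78$, induction shows that $p_k$ is increasing and $p_k\le4\eta$. Its limit $p$ satisfies $A^2/(1+p)<1$. Hence $|A-BK|=|A|/(1+p_{T-1})<1$ for large $T$.

Now fix $\mu$, $\lambda$, $T$ and a radius $r$. Every smallness condition on $\eta$ below is absolute. The scale $m$ is taken large depending on all of $\mu,\lambda,T,r,\eta$.

\subsection*{Choice of Scales}
Let $h(s)=\Pr(|w_0|\ge s)$ and $\delta_j=-4^{-j}\log h(2^j)$. Since $\mu$ is not sub-Gaussian, $h>0$ and $\liminf_j\delta_j=0$. Fix $r_0=2^{j_0}$ with $h(r_0)\le e^{-1}$.

Call $j\ge j_0$ a record if $\delta_j=\min_{j_0\le i\le j}\delta_i$. There are infinitely many records, and $\delta_j\to0$ along them. If $j$ is a record and $h(2^{j+1})>h(2^j)/2$, then $\delta_{j+1}\le\delta_j/2$, so $j+1$ is also a record. This cannot continue indefinitely, because $h(s)=O(s^{-2})$. Thus infinitely many records satisfy $h(2^{j+1})\le h(2^j)/2$.

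For these records put $m=2^j$ and $I=-\log h(m)$. After passing to a subsequence, and reflecting the state if necessary, we have
\begin{gather}
I\to\infty,\qquad I=o(m^2),\qquad\mu([m,2m))\ge e^{-I}/4, \label{eq:scale}\\
h(s)\le\exp\left(-Is^2/(4m^2)\right)\quad\text{for }r_0\le s\le m. \label{eq:record}
\end{gather}
Set $L=2^{-11}m/\eta$, and let $\eta$ be so small that $L\ge72m$.

\subsection*{The Control Is Weak up to Level $L$}
We claim that, for large $m$,
\begin{align}
\phi(y)\le\eta y^2/128+9\eta m^2\quad\text{for }|y|\le2L. \label{eq:cheap}
\end{align}
We construct a set of noise sequences on which $J(y,\w)$ is small. Follow \eqref{eq:predicted} without control: $y_0=y$, $\xi_{k+1}=y_k+w_k$ and $y_{k+1}=A\xi_{k+1}$. Let $\kappa$ be the first $k$ with $|y_k|\le2m$, or $T$ if that comes earlier. Restrict the $w_k$ successively as follows.
\begin{itemize}
\item If $k<\kappa$, and either $y_k<0$ or $\mu$ is symmetric, require a \emph{jump}: $|w_k|\in[m,2m)$, with sign opposite to that of $y_k$.
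\item In every other case, require $|w_k|<r_0$.
\end{itemize}
By \eqref{eq:scale}, the resulting event has probability at least $(e^{-I}/4)^T$.

A step $k<\kappa$ without a jump has $A<0$ and $y_k>2m$, so $y_{k+1}<0$. Such steps are therefore never consecutive. While $|y_k|\le m/(5\eta)$, a jump lowers $|y_k|$ by at least $4m/5$, and any other step raises it by at most $3m/10$. By induction, $|y_k|\le2|y|\le m/(5\eta)$ for $k\le\kappa$. Any two consecutive steps before $\kappa$ lower $|y_k|$ by at least $m/2$, so $\kappa\le4|y|/m$.

Since $|\xi_k|\le|y_k|$, the states $\xi_1,\dots,\xi_\kappa$ cost at most
\[
\frac{4|y|}m\cdot\frac{\eta^2}2\,(2y)^2\le\frac{\eta y^2}{128}.
\]
If $\kappa<T$, choose the remaining controls optimally. The remaining disturbances are bounded by $r_0$, so the remaining cost is at most $\frac12(4\eta)(2m)^2+O(m)$. Restricting the expectation in \eqref{eq:phi} to our event gives
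\[
\phi(y)\le\eta y^2/128+8\eta m^2+O(m)+T(I+\log4)/\lambda.
\]
Since $I=o(m^2)$, this proves \eqref{eq:cheap}.

Differentiating \eqref{eq:phi} twice gives $\phi''\le\Pi\le4\eta$. Together with $\phi\ge0$, this implies $(\phi')^2\le8\eta\phi$. Let $y=Ax$ and $z=y+u^\lambda(x)$. Then $u^\lambda(x)=-\phi'(z)$, and $\phi(z)\le\phi(y)$ by Lemma~\ref{lem:basic}(a). Hence \eqref{eq:cheap} yields
\[
|u^\lambda(x)|\le\eta|y|/4+9\eta m\quad\text{for }|x|\le L.
\]
The point $z$ minimizes $\phi(z)+\frac12(z-y)^2$, so it is a nondecreasing function of $y$, however ties are broken. Using this for $|x|>L$, we obtain, for all $x_t\ne0$,
\begin{align}
s_tx_{t+1}\ge(1+\eta/2)\min(|x_t|,L)-9\eta m+s_tw_t,\qquad s_t=\sgn(Ax_t). \label{eq:drift}
\end{align}
In particular,
\begin{align}
|x_{t+1}|\ge(1+\eta/4)\min(|x_t|,L)+s_tw_t\quad\text{if }|x_t|\ge36m. \label{eq:drift2}
\end{align}

\subsection*{Reaching Level $L$}
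Start from any $|x_0|\le r$, and let $\tau=\inf\{t\ge1:|x_t|\le r\}$. By Lemma~\ref{lem:basic}(a), $x_1=w_0+O(1)$. There are two ways to reach level $36m$ before time $\tau$.

First, if $|w_0|\ge37m$, then $|x_1|\ge36m$.

Second, suppose that $w_0,w_2,\dots,w_{72}\in[m,2m)$ and $|w_1|,|w_3|,\dots,|w_{71}|<r_0$. This has probability at least $(e^{-I}/8)^{37}\ge e^{-38I}$. Then $x_1>0$. As long as the right side of \eqref{eq:drift} is positive, $s_{t+1}=s_t\sgn A$, so $s_t=1$ at even times $t\ge2$. Each of the $37$ large disturbances thus adds at least $m$ to the lower bound on $|x_t|$. The losses total at most $72\cdot9\eta m+O(1)\le m/2$ for small $\eta$. By induction, $|x_t|\ge m/2$ for $1\le t\le73$, and $|x_{73}|\ge36m$.

Level $36m$ is therefore reached before $\tau$ with probability at least
\[
\varepsilon_m=\max\left(h(37m),\,e^{-38I}\right).
\]
From there, \eqref{eq:drift2} gives $|x_{t+1}|\ge\min(|x_t|,L)+8\eta m$ whenever $|w_t|\le\eta m$. The number of such steps needed to reach $L$ is bounded independently of $m$. For large $m$, level $L$ is thus reached before $\tau$ with probability at least $\varepsilon_m/2$.

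\subsection*{Staying Above Level $L/2$}
Restart the clock at a state with $|x|\ge L$. Suppose that $|x_t|$ first falls below $L/2$ at a time $t\le N$. Let $i$ be the last earlier time with $|x_i|\ge L$. Summing \eqref{eq:drift2} gives
\begin{align}
\sum_{k=i}^{t-1}\left(\eta L/8+s_kw_k\right)<-L/2. \label{eq:exit}
\end{align}
Let $\tilde w_k=w_k\mathbf 1\{|w_k|<37m\}$. With probability at least $1-N\varepsilon_m$, we have $\tilde w_k=w_k$ for all $k<N$.

Put $\sigma^2=(37m)^2/I$. Then $\Pr(|\tilde w_k|\ge s)\le2e^{-s^2/\sigma^2}$ for all $s\ge0$. For $s<r_0$ this holds because $\sigma\to\infty$, for $r_0\le s\le m$ by \eqref{eq:record}, and for $m<s<37m$ because $h(s)\le e^{-I}$. Also $|\E\tilde w_k|\le\E|w_0|\le\eta L/16$ for large $m$.

The sign $s_k$ is determined before $w_k$ is drawn. By \eqref{eq:mgf}, with $\theta=\eta L/(16C_0\sigma^2)$, the process
\[
\exp\Big(-\theta\sum_{k=i}^{t-1}(\eta L/8+s_k\tilde w_k)\Big),\qquad t\ge i,
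\]
is therefore a supermartingale for each fixed $i$. By the maximal inequality, the probability that \eqref{eq:exit} holds for some $t$, with $\tilde w$ in place of $w$, is at most
\[
e^{-\theta L/2}=e^{-c_0I/\eta},\qquad c_0=2^{-27}/(37^2C_0).
\]
For $\eta\le c_0/38$, this is at most $\varepsilon_m$. A union bound over $i<N$ shows that the state falls below $L/2$ within $N$ steps with probability at most $2N\varepsilon_m$.

Take $N_m=\lfloor1/(4\varepsilon_m)\rfloor$, which tends to infinity. By the strong Markov property, for all large $m$,
\begin{align}
\Pr(\tau>N_m)\ge\frac{\varepsilon_m}4\ge\frac1{32N_m}\quad\text{uniformly in }|x_0|\le r. \label{eq:return}
\end{align}

\subsection*{Summing over Scales}
Choose large scales $m_1,m_2,\dots$ with $N_{m_{i+1}}\ge2N_{m_i}$. By \eqref{eq:return},
\[
\E\min(\tau,N_{m_k})\ge\sum_{i=1}^k\frac{N_{m_i}}2\Pr(\tau>N_{m_i})\ge\frac k{64}
\]
for all $|x_0|\le r$. Now let $x_0$ be arbitrary, and consider the gaps between successive visits to $[-r,r]$, truncated at $N_{m_k}$. Each has conditional mean at least $k/64$. By the strong law for bounded martingale differences, the upper density of the visit times is almost surely at most $64/k$. Since $k$ is arbitrary, this density is zero.

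Hence $\liminf_N\frac1N\sum_{t<N}x_t^2\ge r^2$ almost surely, for every $r$. Fatou's lemma gives $\mathcal J(\lambda)=\infty$.

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

Put $S=BR^{-1}B^\top$ and $d(v)=\frac12v^\top S^{-1}v$, so that $(\sM W)(y)=\min_z\{W(z)+d(z-y)\}$. We use two elementary facts.
\begin{enumerate}
\item[(F1)] For a finite convex $W$, the minimizer $z(y)$ is characterized by $S^{-1}(y-z)\in\partial W(z)$, and it equals $y-S\nabla(\sM W)(y)$. Every $z$ occurs, namely for $y\in z+S\,\partial W(z)$.
\item[(F2)] A continuous $f$ of polynomial growth is quadratic if $\sP f$ is. Indeed, $\sP$ changes a quadratic only by a constant. It is also injective on tempered distributions, because it multiplies the Fourier transform by a smooth function without zeros.
\end{enumerate}

\subsection*{The Cost Beyond the Next State}
Let $T\ge2$ and $(\sP_\lambda f)(z)=-\lambda^{-1}\log\E e^{-\lambda f(z+w_0)}$. Then $W^\lambda_T=\sP_\lambda[g+U\circ A]$, where
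\[
U(y)=-\frac1\lambda\log\E\exp\left(-\lambda W^\lambda_{T-1}(y+v)\right),\qquad v\sim\mathcal N(0,S/\lambda).
\]
These functions are nonnegative. They are convex by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave.

The second and third derivatives of $\lambda(d-U)$ at $y$ are the corresponding cumulants of $\lambda S^{-1}Z$, where $Z$ has density proportional to $\exp(-\lambda W^\lambda_{T-1}(z)-\lambda d(z-y))$. We use the Brascamp--Lieb moment inequality \cite[Theorem~5.1]{bl}. It states that multiplying a Gaussian density by a log-concave function, and renormalizing, does not increase any centered absolute moment of order $p\ge1$ of a linear functional. The third centered moments of $Z$ are thus $O(\lambda^{-3/2})$. For all $y$ and all unit vectors $e$, we obtain
\begin{align}
0\preceq\nabla^2U(y)\preceq S^{-1},\qquad|\partial_e^3U(y)|\le C\sqrt\lambda. \label{eq:third}
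\end{align}
Write $U(Ax)=U(0)+b_\lambda^\top x+f_\lambda(x)$, with $b_\lambda=A^\top\nabla U(0)$. By \eqref{eq:third}, there are bounded matrices $H_\lambda$ with
\begin{align}
0\le f_\lambda(x)\le C|x|^2,\qquad\left|f_\lambda(x)-\tfrac12x^\top H_\lambda x\right|\le C\sqrt\lambda\,|x|^3. \label{eq:taylor}
\end{align}

The vector $b_\lambda$ need not be bounded in general. Let $\lambda\le\frac12$. With probability at least $c\lambda^{nT/2}$, all controls and disturbances in the expectation that defines $U(0)$ have norm at most one. The cost is bounded on that event, so $U(0)\le C\lambda^{-1}\log(1/\lambda)$. Since $U\ge0$ and $\nabla^2U\preceq S^{-1}$, we have $|b_\lambda|^2\le CU(0)$. Hence $\lambda b_\lambda\to0$.

\subsection*{Passing to the Limit}
An exponential tilt shifts the mean of a Gaussian, so
\[
W_T^\lambda(z)=\text{const}+b_\lambda^\top z+F_\lambda(z),\qquad F_\lambda(z)=\sP_\lambda[g+f_\lambda](z-\lambda\Sigma b_\lambda).
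\]
For $f\ge0$, Jensen's inequality and \eqref{eq:lower} give $0\le\sP f-\sP_\lambda f\le\frac\lambda2\sP(f^2)$. Take a sequence $\lambda\to0$ along which $H_\lambda$ converges. By \eqref{eq:taylor}, the convex functions $F_\lambda$ converge locally uniformly to a function $F$ such that $F-\sP g$ is quadratic.

Suppose that horizon $T$ is recovered. Since $A$ is invertible, the ActInf minimizer $z_\lambda(y)=y+Bu^\lambda(A^{-1}y)$ converges for every $y$ to the minimizer $z(y)$ associated with $W_T$. By (F1),
\[
S^{-1}(y-z_\lambda(y))-b_\lambda\in\partial F_\lambda(z_\lambda(y)).
\]
The right side stays bounded, so $b_\lambda\to b$ along a subsequence. In the limit, $S^{-1}(y-z(y))\in b+\partial F(z(y))$ for every $y$. By (F1), this says that $\partial W_T(z)\subset b+\partial F(z)$ for all $z$. The locally Lipschitz function $W_T(z)-F(z)-b^\top z$ then has zero gradient almost everywhere, so it is constant.

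Thus $W_T-\sP g=\sP[(\sM W_{T-1})\circ A]$ is quadratic. By (F2) and the invertibility of $A$, so is $\sM W_{T-1}$. By (F1), the minimizer $\hat z(y)$ associated with $W_{T-1}$ is then affine and onto, hence invertible. The identity
\[
W_{T-1}(\hat z(y))=(\sM W_{T-1})(y)-d(\hat z(y)-y)
\]
shows that $W_{T-1}$ is quadratic.

\subsection*{The Equivalences}
If (a) holds, then $W_1=\sP g$ is quadratic, and (F2) gives (d). If horizons $T$ and $T+1$ are recovered, then either $T=1$ and (a) holds, or $W_{T-1}$ and $W_T$ are both quadratic. In the latter case \eqref{eq:dp} shows that $\sP g$ is quadratic, and (d) follows again. The implication (d)$\Rightarrow$(c) was proved in Appendix~\ref{app:sufficient}, part (i). Finally, (c) implies (a) and (b).

\section{Proof of Theorem~\ref{thm:prior}}\label{app:prior}

We use the entire-function argument from Cram\'er's decomposition theorem \cite{cramer}. Put $\Psi=\sP\psi>0$. The posterior over $u_t$ is proportional to $\exp(-\frac12u^\top\tilde Ru)\,\Psi(Ax+Bu)$.

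Both $\Psi$ and $W_T$ are convolutions of a function of polynomial growth with a nondegenerate Gaussian density. They therefore extend to entire functions on $\mathbb C^n$. Since $\psi$ is bounded, $|\Psi(\zeta)|\le Ce^{C|\zeta|^2}$.

Fix $z\in\R^n$. By (F1), there is a state $x$ with $Ax+Bu^*(x)=z$ and $u^*(x)=-R^{-1}B^\top\nabla W_T(z)$. This action is a mode, so $\tilde Ru^*(x)=B^\top\nabla\Psi(z)/\Psi(z)$. Thus
\[
\nabla\Psi=\Psi\,G\,\nabla W_T,\qquad G=-(B^\top)^{-1}\tilde RR^{-1}B^\top,
\]
on $\R^n$, and by analytic continuation on $\mathbb C^n$. Integrating along rays gives $\Psi=e^f$ with the entire function
\[
f(\zeta)=\log\Psi(0)+\int_0^1\zeta^\top G\,\nabla W_T(s\zeta)\,\mathrm ds.
\]
The growth bound gives $\operatorname{Re}f(\zeta)\le C(1+|\zeta|^2)$. By the Borel--Carath\'eodory inequality, $f$ is a polynomial of degree at most two on every complex line through the origin. Its homogeneous Taylor terms of higher degree therefore vanish, so $f$ is quadratic. Hence $\nabla W_T=G^{-1}\nabla f$ is affine and $W_T$ is quadratic.

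The statements about $g$ follow from \eqref{eq:dp} and (F2), as at the end of Appendix~\ref{app:cost}.

\end{document}
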